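\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\Err}{\mathcal{E}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{On the exact number of random neurons \\ needed to approximate multivariate splines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well $m$ independently sampled neurons approximate the unit ball of the Sobolev space of order $s=\frac{d+1}{2}+\alpha$ attached to multivariate splines in dimension $d$. For the $\alpha$-th power of the rectified linear unit, the best known error bound is $(\log m/m)^{s/d}$. We prove that it cannot be improved in any dimension, by any sampling distribution, even with unbounded output weights. For $d\geqslant 2$, the usual argument based on the largest gap in the sample is unavailable. We replace it by constructing compactly supported functions of frequency $N$ whose Radon transform vanishes outside a set of measure $O(N^{-d})$. More generally, for piecewise polynomial activations with $K\leqslant\log m$ breakpoints, the best possible order is $(\log m/(Km))^{s/d}$. It is attained by a new random feature expansion of the same spline kernel, which for $K=\lfloor\log m\rfloor$ has the optimal order among all spaces of dimension $m$.
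\end{abstract}

\section{Introduction}

Random features replace the function space of a kernel method by the span of finitely many randomly drawn functions~\cite{rahimi}. A kernel has many such expansions, which can be compared through the number of features they need for a given accuracy.

Our starting point is the work of Bach~\cite{bach23}, which extends~\cite{leroux}. For an integer $\alpha\geqslant0$ and $(w,b)$ uniform on $\Sp\times[-1,1]$, it shows that the kernel
\begin{equation}
\label{eq:k}
k(x,y)=\E_{(w,b)}\big[(w^\top x+b)_+^\alpha(w^\top y+b)_+^\alpha\big]
\end{equation}
is, on the unit ball, a polynomial plus a multiple of the spline $\|x-y\|_2^{2\alpha+1}$. Its function space is the Sobolev space of order $s=\frac{d+1}{2}+\alpha$. The following is known about approximating the unit ball of this space in $L_2$ with $m$ neurons:
\begin{itemize}
\item Leverage scores bound the number of random features, with an extra logarithm~\cite{bach17}. They are computed in~\cite{bach23} for $d=1$ and $\alpha=0$, which yields an error $O(\log m/m)$. For all $d$ and $\alpha$, with $(w,b)$ uniform on $\mathbb{S}^d$, Liu, Mao and Xu~\cite{lmx} obtain $O((\log m/m)^{s/d})$ from the covering radius of the sample. See~\cite{he,ballarin} for related upper bounds.
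\item Well-placed deterministic neurons achieve $O(m^{-s/d})$~\cite{petrushev,lmx}, and no space of dimension $m$ has a better order. The lower bounds of~\cite{maoxu,lmx26} address a different question, saturation for a fixed target, through the separation of the neurons.
\end{itemize}
To our knowledge, it was not known for $d\geqslant2$ whether the logarithm between these two rates is necessary. We make the following contributions:
\begin{itemize}
\item We show that it is necessary, with its full power, for every sampling distribution. This includes Gaussian weights and sampling from leverage scores. The lower bound covers all piecewise polynomial activations, and it is sharp jointly in the accuracy, the failure probability and the number of breakpoints.
\item For this we construct smooth functions on the ball, oscillating at frequency $N$, whose integrals over hyperplanes are exactly zero except for a fraction $O(N^{-d})$ of hyperplanes.
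\item We give a new expansion of the kernel in Eq.~(\ref{eq:k}) that matches the lower bound. With about $\log m$ breakpoints per neuron, it removes the logarithm, and $o(\log m)$ breakpoints cannot do so.
\end{itemize}

\section{From random features to worst-case errors}

Let $\B(R)$ be the centered Euclidean ball of radius $R$ in $\rb^d$, and $\B=\B(1)$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $d$, $\alpha$, the Sobolev orders involved, and any subscripts they carry.

A \emph{$K$-neuron} is a function $\varphi(x)=\sigma(w^\top x)$, where $w\in\Sp$ and $\sigma$ is piecewise polynomial of degree at most $\alpha$, with at most $K$ breakpoints. No continuity is required. A distribution of $K$-neurons is any joint law of the direction, the breakpoints and the coefficients. For independent and identically distributed $\varphi_1,\dots,\varphi_m$, and $r>0$, we study
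$$
\Err_r=\sup_{\|f\|_{H^r(\B)}\leqslant1}\ \inf_{\eta\in\rb^m}\Big\|f-\sum_{j=1}^m\eta_j\varphi_j\Big\|_{L_2(\B)} .
$$
We use two known facts. First, the reproducing kernel Hilbert space of $k$ is $H^s(\B)$, with an equivalent norm~\cite[Prop.~4]{bach23}. Second, the classical bound on Kolmogorov widths gives $\Err_r\geqslant c\,m^{-r/d}$ for any $m$ functions (see, e.g.,~\cite{edmunds}).

\paragraph{A family of expansions.}
Take $w$ uniform on $\Sp$, $b$ uniform on $[-1,-1+2/K]$, and uniform signs $\varepsilon_i\in\{-1,1\}$, all independent, and set
\begin{equation}
\label{eq:new}
\varphi(x)=\frac{1}{\sqrt K}\sum_{i=0}^{K-1}\varepsilon_i\Big(w^\top x+b+\frac{2i}{K}\Big)_+^\alpha .
\end{equation}
The signs cancel the cross terms, and the ranges of the $K$ biases tile $[-1,1]$. Hence $\E[\varphi(x)\varphi(y)]=k(x,y)$ for every $K$. For $K=1$, this is the expansion of~\cite{bach23}, up to a sign.

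\paragraph{Main results.}
The first statement counts features, and the second gives rates.

\begin{proposition}[Number of random features]
\label{prop:main}
Let $d\geqslant1$, $0<r\leqslant s$, $\delta\in(0,1/2]$, and let $1\leqslant K\leqslant N$ be integers. Define
$$
M=N^d\Big(1+\frac{\log(N/\delta)}{K}\Big).
$$
\begin{itemize}
\item[(a)] If $m\leqslant M/4$, then for every distribution of $K$-neurons, $\Prob(\Err_r\geqslant cN^{-r})\geqslant\delta$.
\item[(b)] If $m\geqslant CM$, then for the features in Eq.~(\ref{eq:new}), $\Prob(\Err_r> CN^{-r})\leqslant\delta$.
\end{itemize}
\end{proposition}

\begin{proposition}[Exact rates]
\label{prop:rates}
Let $d\geqslant1$, $0<r\leqslant s$, $m\geqslant C$ and $1\leqslant K\leqslant\log m$. For every distribution of $K$-neurons, with probability at least $1-m^{-1/2}\log m$,
$$
\Err_r\geqslant c\Big(\frac{\log m}{Km}\Big)^{r/d}.
$$
For the features in Eq.~(\ref{eq:new}), the reverse inequality holds, with another constant, with probability at least $1-m^{-s}$.
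\end{proposition}

Since $\Err_r\leqslant1$, the same orders hold in expectation. In the lower bounds, the distribution may depend on $m$, $N$ and $\delta$. The upper bound for $K=1$ is essentially that of~\cite{lmx}, and we do not claim it as new.

\section{Test functions on the interval $[-1,1]$ ($d=1$)}

A lower bound requires a function of moderate frequency that is orthogonal to all the sampled neurons. In dimension one, the recipe is standard, as for recovery from random point values~\cite{krieg}. We place a smooth bump $g$ in an interval of length of order $1/N$ that contains no breakpoint. Integration by parts shows that a high enough derivative of $g$ is orthogonal to every neuron. For $K=1$, such an interval exists until $m$ reaches the order $N\log N$.

To state what is needed in general, we use the Radon transform
$$
\Rad g(w,b)=\int_{w^\top x=b}g,\qquad (w,b)\in\Sp\times\rb,
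$$
which is $g(wb)$ when $d=1$. We equip $\Sp\times\rb$ with the product of the surface and Lebesgue measures.

\begin{proposition}[Radon transforms with small support]
\label{prop:radon}
Let $d\geqslant1$. For every sufficiently large $N$, there are a real function $g\in C^\infty(\rb^d)$ supported in $\B(1/2)$, and a Borel set $S\subset\Sp\times\rb$, such that:
\begin{itemize}
\item[(i)] the measure of $S$ is at most $CN^{-d}$;
\item[(ii)] $\partial_b^j\Rad g(w,b)=0$ for all $j\geqslant0$ and all $(w,b)\notin S$;
\item[(iii)] $\|g\|_{H^p}\leqslant C_pN^p$ for all $p\geqslant0$, and $\|\Delta^{\alpha+1}g\|_{L_2}\geqslant cN^{2\alpha+2}$.
\end{itemize}
\end{proposition}

For $d=1$, it suffices to take $g(x)=N^{1/2}g_0(Nx)$, with $g_0$ a non-zero smooth bump.

\section{Test functions on the ball $\B$ ($d\geqslant2$)}

For $d\geqslant2$, the set $S$ cannot be a small ball. Indeed, suppose that $g$ has compact support and that $\Rad g(w,\cdot)=0$ for an open set of directions $w$. Then the entire function $\hat g$ vanishes on an open cone, so $g=0$. Our set $S$ will instead consist of a core of diameter $O(1/N)$ and infinitely many thin sheets.

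Throughout this section, $\chi$ is a real, even, smooth function on $\rb^d$, equal to $1$ on $\B(2/3)$ and supported in $\B$. The function $\rho\geqslant0$ is even and smooth on $\rb$, is supported in $[-1/2,1/2]$, and has integral one.

\subsection{A correction on a set of small measure}

We write $z=(u,t)\in\rb^{d-1}\times\rb$, with Fourier variables $(\xi,\tau)$, and let
$$
\Gamma=\big\{(\xi,\tau):\ |\tau|\geqslant\max\{1,\|\xi\|_2\}\big\}.
$$
We modify a bump on a small set so that its spectrum moves into $\Gamma$. Corrections on small sets go back to Menshov. Functions with support of finite measure and gaps in their spectrum were built on the line in~\cite{kargaev,nazarov}. We need a smooth multivariate version, which we prove directly.

\begin{proposition}[Finite measure support and conic spectrum]
\label{prop:cone}
There are a non-zero real Schwartz function $F$ on $\rb^d$, with $\hat F$ supported in $\Gamma$, and a Borel set $S_0$ of finite Lebesgue measure outside which $F$ and all its derivatives vanish.
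\end{proposition}

\begin{proof}
The Schwartz space $\mathcal S$ is defined by the norms $\|h\|_p=\sum_{|\beta|+|\gamma|\leqslant p}\|z^\gamma\partial^\beta h\|_{L_2}$, and the Fourier transform is bounded for each of them. Let $(h_n)_{n\in\mathbb N^d}$ be the orthonormal basis of Hermite functions. We have $\|h_n\|_p\leqslant C_p(1+|n|)^{p/2}$, and a function is in $\mathcal S$ if and only if its coefficients decay faster than every power of $|n|$~\cite[Appendix to Section V.3]{reed}.

\emph{Splitting one basis function.} Let $A\geqslant1$, to be chosen, and $\Lambda=\Lambda_n=A(1+|n|)^{d+1}$. Consider the comb
$$
W(t)=\sum_{j\in\mathbb Z}\Lambda^{d+1}\rho\big(\Lambda^{d+1}(\Lambda t-j)\big).
$$
It has period $1/\Lambda$ and mean one, and it is supported on a fraction at most $\Lambda^{-d-1}$ of each period. By the Leibniz rule, $\|Wh\|_p\leqslant C_p\Lambda^{(d+2)(p+1)}\|h\|_p$.

Let $h_n^{\rm sp}=\chi(\cdot/\Lambda)h_n$, and let $h_n^{\rm fr}$ have Fourier transform $\chi(\cdot/\Lambda)\hat h_n$. For all integers $p$ and $J$,
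$$
\|h_n-h_n^{\rm sp}\|_p+\|h_n-h_n^{\rm fr}\|_p\leqslant C_{p,J}\Lambda^{-J}\|h_n\|_{p+J}\leqslant C_{p,J}\Lambda^{(p-J)/2}.
$$
We write $h_n=G_n+T_n+e_n$, where
$$
G_n=(1-W)h_n^{\rm fr},\qquad T_n=Wh_n^{\rm sp},\qquad e_n=(1-W)(h_n-h_n^{\rm fr})+W(h_n-h_n^{\rm sp}).
$$
These functions are real and have the following properties, with constants independent of $A$ and $n$.
\begin{itemize}
\item Since $1-W$ has mean zero, $\hat G_n$ is supported in the balls of radius $\Lambda$ centered at $(0,2\pi\Lambda j)$, $j\neq0$. These balls lie in $\Gamma$.
\item The support of $T_n$ has measure at most $C\Lambda^d\Lambda^{-d-1}=C/\Lambda_n$.
\item Taking $J$ large gives $\|e_n\|_p\leqslant C_p/\Lambda_n$ for every $p$.
\end{itemize}
Moreover, for fixed $A$ and $p$, the norms $\|G_n\|_p$ and $\|T_n\|_p$ grow at most polynomially in $|n|$.

\emph{Removing the errors.} Since $\sum_n1/\Lambda_n\leqslant C/A$, the operator $Uh=\sum_n\langle h,h_n\rangle e_n$ satisfies $\|Uh\|_p\leqslant C_pA^{-1}\|h\|_{L_2}$. It therefore maps $L_2$ into $\mathcal S$, and its norm on $L_2$ is at most $1/2$ when $A$ is large. Let $h=(I-U)^{-1}\chi$. Then $h=\chi+Uh$ is in $\mathcal S$, so $a_n=\langle h,h_n\rangle$ decays faster than every power. We obtain
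$$
\chi=h-Uh=\sum_na_nG_n+\sum_na_nT_n,
$$
where both series converge in $\mathcal S$. Set $F=\sum_na_nG_n=\chi-\sum_na_nT_n$.

The first expression shows that $\hat F$ is supported in the closed set $\Gamma$. The second shows that $F$ and its derivatives vanish outside $S_0=\B\cup\bigcup_n{\rm supp}\,T_n$. Finally, $\bigcup_n{\rm supp}\,T_n$ has measure at most $C/A$, so for $A$ large it does not cover $\B(2/3)$. At any point of $\B(2/3)$ that it misses, $F=1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:radon}}

We use the range and support theorems for the Radon transform~\cite[Chapter I, Section 2]{helgason}, in the following form. Let $\Psi$ be smooth on $\Sp\times\rb$, vanish for $|b|\geqslant R$, and satisfy $\Psi(-w,-b)=\Psi(w,b)$. Assume that for each $j\geqslant0$, the function $w\mapsto\int\Psi(w,b)b^jdb$ is the restriction of a homogeneous polynomial of degree $j$. Then $\Psi$ is the Radon transform of a smooth function supported in $\B(R)$.

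We call a quantity \emph{negligible} if it is $O(N^{-J})$ for every $J$.

\paragraph{A function on a cylinder.}
With $F$ from Prop.~\ref{prop:cone} and $x=(x',x_d)$, let
$$
g_0(x)=\frac{1}{(2\pi)^d}\int_\rb|\tau|^{d-1}\hat F(\tau x',\tau)e^{i\tau x_d}d\tau .
$$
The function $|\tau|^{d-1}\hat F(\tau x',\tau)$ vanishes when $|\tau|<1$ or $\|x'\|_2>1$, so it is a Schwartz function of $(x',\tau)$. Thus $g_0$ is a real Schwartz function, supported in the cylinder $\|x'\|_2\leqslant1$. The change of variable $\xi=\tau x'$ gives
$$
\int_{\rb^{d-1}}g_0(x',t+u^\top x')dx'=F(u,t),
$$
and in particular $g_0\neq0$.

Let $g_N(x)=N^{1/2}g_0(x',Nx_d)$. It satisfies the upper bounds in (iii) by scaling. It also satisfies the lower bound, because $\|\Delta^{\alpha+1}g_N\|_{L_2}\geqslant\|\partial_d^{2\alpha+2}g_N\|_{L_2}$ by Plancherel's formula. For $w=(w',w_d)$ with $w_d\neq0$,
$$
\Rad g_N(w,b)=\frac{N^{1/2}}{|w_d|}F(Nu,Nt),\qquad u=-\frac{w'}{w_d},\quad t=\frac{b}{w_d}.
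$$
On each hemisphere, $dw\,db=|w_d|^{d+1}du\,dt\leqslant du\,dt$. Hence $g_N$ satisfies (i) and (ii), with the set $S_1$ of all $(w,b)$ such that $w_d=0$ or $(Nu,Nt)\in S_0$. Only compact support is missing.

\paragraph{Truncation.}
The tail $v_N=(1-\chi(\cdot/3))g_N$ is supported in $|x_d|\geqslant1$, so all its Schwartz norms are negligible. Let $\theta$ be even and smooth, equal to $1$ on $[-3,3]$ and supported in $[-4,4]$. Since $\Rad(g_N-v_N)$ vanishes for $|b|>3$,
\begin{equation}
\label{eq:trunc}
\Rad(g_N-v_N)=\theta(b)\Rad g_N-E,\qquad E=\theta(b)\Rad v_N .
\end{equation}
All $C^p$ norms of $E$ are negligible. This is not yet enough, because unbounded output weights call for exact orthogonality. We therefore move $E$ onto a thin set of values of $b$.

Decompose $E=\sum_{\ell\geqslant0}E_\ell$, where $E_\ell(\cdot,b)$ is a spherical harmonic of degree $\ell$. The symmetry and the smoothness of $E$ give, for all $p$ and $J$,
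\begin{equation}
\label{eq:El}
E_\ell(w,-b)=(-1)^\ell E_\ell(w,b),\qquad \|E_\ell\|_{C^p}\leqslant C_{p,J}N^{-J}(\ell+1)^{-J}.
\end{equation}

\paragraph{Matching moments on a thin set.}
Fix $\ell$. Let $b_0,\dots,b_\ell$ be the Chebyshev nodes of $[-4,4]$, and $P_0,\dots,P_\ell$ their Lagrange polynomials, which are bounded by $2$ on this interval. Let $t_\ell=N^{-d}(\ell+1)^{-3}$ and $\rho_\ell=t_\ell^{-1}\rho(\cdot/t_\ell)$.

Consider the operator $D_\ell P=\rho_\ell*P$ on polynomials of degree at most $\ell$, with the uniform norm on $[-4,4]$. Taylor's formula and Markov's inequality $\|P'\|_\infty\leqslant\frac{\ell^2}{4}\|P\|_\infty$ give $\|D_\ell-I\|\leqslant e^{t_\ell\ell^2/4}-1\leqslant1/2$. Thus $\|D_\ell^{-1}\|\leqslant2$. For $\psi$ supported in $[-4,4]$, define
$$
Q_\ell\psi=\sum_{i=0}^\ell\langle\psi,D_\ell^{-1}P_i\rangle\,\rho_\ell(\cdot-b_i).
$$
For every polynomial $P$ of degree at most $\ell$, Lagrange interpolation gives
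$$
\langle Q_\ell\psi,P\rangle=\Big\langle\psi,D_\ell^{-1}\sum_{i=0}^\ell(D_\ell P)(b_i)P_i\Big\rangle=\langle\psi,P\rangle .
$$
The nodes are symmetric and $\rho$ is even, so $Q_\ell$ also preserves parity.

Let $\tilde E=\sum_\ell Q_\ell E_\ell$, where $Q_\ell$ acts on the variable $b$. We have $\|Q_\ell E_\ell\|_{C^p}\leqslant C_p(\ell+1)t_\ell^{-p-1}\|E_\ell\|_{C^p}$. By Eq.~(\ref{eq:El}), the series converges in every $C^p$, with negligible norm. The function $\tilde E$ and all its derivatives vanish outside $\Sp\times T$, where $T\subset(-5,5)$ is a union of intervals of total length at most $\sum_\ell(\ell+1)t_\ell\leqslant2N^{-d}$.

\paragraph{Conclusion of the proof.}
In the $j$-th moment of $E-\tilde E$, the terms with $\ell\geqslant j$ vanish by construction, and those with $j-\ell$ odd vanish by parity. What remains is a sum of spherical harmonics of degrees $j-2,j-4,\dots$, which is the restriction of a homogeneous polynomial of degree $j$. Hence $E-\tilde E=\Rad\tilde v_N$ for a real smooth function $\tilde v_N$ supported in $\B(5)$.

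The Fourier transform of $\Rad\tilde v_N(w,\cdot)$ at $\tau$ equals that of $\tilde v_N$ at $\tau w$. Plancherel's formula in polar coordinates then shows that all Sobolev norms of $\tilde v_N$ are negligible. The function $\tilde g=g_N-v_N+\tilde v_N$ is therefore supported in $\B(5)$ and satisfies (iii) for $N$ large. By Eq.~(\ref{eq:trunc}),
$$
\Rad\tilde g=\theta(b)\Rad g_N-\tilde E,
$$
so $\tilde g$ satisfies (i) and (ii) with $S_1\cup(\Sp\times T)$. The dilation $g(x)=\tilde g(10x)$ changes only the constants, and this proves Prop.~\ref{prop:radon}.

\section{Link with coupon collecting}
\label{sec:lower}

We now move the test function at random, and show that some position avoids all the sampled breakpoints. This averaging makes the bound independent of the distribution of the neurons. It also covers errors in Sobolev norms, with the convention that the norm of a function outside the space is infinite.

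\begin{proposition}[Lower bound for all distributions]
\label{prop:lower}
Let $1\leqslant K\leqslant N^d$, $p=K/(16N^d)$, $r>0$ and $\nu\in\{0,\dots,\alpha\}$. For every distribution of $K$-neurons, with probability at least $\max\{e^{-2mp},\,1-2pe^{8mp}\}$, there is a non-zero smooth function $f$ on $\B$ such that
$$
\inf_{\eta\in\rb^m}\Big\|f-\sum_{j=1}^m\eta_j\varphi_j\Big\|_{H^\nu(\B)}\geqslant cN^{\nu-r}\|f\|_{H^r(\B)} .
$$
\end{proposition}

\begin{proof}
Take $g$ and $S$ from Prop.~\ref{prop:radon} with $AN$ in place of $N$, where $A$ is a large constant. Let $\gamma=(O,y)$, with $O$ uniform on the orthogonal group and $y$ independent and uniform on $\B(1/2)$. The function $g_\gamma(x)=g(O^\top(x-y))$ is supported in $\B$, and
$$
\Rad g_\gamma(w,b)=\Rad g(O^\top w,b-w^\top y).
$$
We say that a neuron $\sigma(w^\top x)$ \emph{sees} $\gamma$ if $(O^\top w,b-w^\top y)\in S$ for some breakpoint $b$ of $\sigma$.

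For fixed $(w,b)$, the vector $O^\top w$ is uniform on the sphere, and $w^\top y$ is independent of it with a bounded density. By (i), every fixed neuron sees $\gamma$ with probability at most $CK(AN)^{-d}$, which is at most $p$ for $A$ large. By Lemma~\ref{lem:cover} in Appendix~\ref{app:prob}, with the stated probability some $\gamma$ is seen by none of the $m$ neurons.

For this $\gamma$, let $f=\Delta^{\alpha+1}g_\gamma$. For each sampled neuron,
$$
\int_\B f(x)\sigma(w^\top x)dx=\int_\rb\sigma(b)\,\partial_b^{2\alpha+2}\Rad g_\gamma(w,b)\,db=0 .
$$
Indeed, integrating by parts on each polynomial piece leaves only derivatives of $\Rad g_\gamma(w,\cdot)$ at the breakpoints, and these vanish by (ii). For $f_m$ in the span of the neurons, $\nu$ integrations by parts on $\B$ now give
$$
\|f\|_{L_2}^2=\langle f-f_m,\Delta^{\alpha+1}g_\gamma\rangle\leqslant C\|f-f_m\|_{H^\nu(\B)}\|g\|_{H^{2\alpha+2-\nu}} .
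$$
By (iii), $\|f-f_m\|_{H^\nu(\B)}\geqslant cN^{2\alpha+2+\nu}$, while $\|f\|_{H^r(\B)}\leqslant CN^{2\alpha+2+r}$.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:main}(a).}
With $p=K/(16N^d)$, we have $\log N\leqslant\log(1/p)+K$, and thus
$$
M\leqslant2N^d+\frac{\log(1/p)}{16p}+\frac{\log(1/\delta)}{16p}.
$$
If $m\leqslant M/4$, one of three cases occurs. If $m\leqslant N^d$, the bound on Kolmogorov widths applies. If $16mp\leqslant\log(1/p)$, then $1-2pe^{8mp}\geqslant1-2\sqrt p\geqslant1/2\geqslant\delta$. If $16mp\leqslant\log(1/\delta)$, then $e^{-2mp}\geqslant\delta$. In the last two cases, we conclude by Prop.~\ref{prop:lower} with $\nu=0$.

\paragraph{Lower bound in Proposition~\ref{prop:rates}.}
Take $N=\lceil(Km/\log m)^{1/d}\rceil$ in Prop.~\ref{prop:lower}. Then $p\leqslant\log m/(16m)$, so $2pe^{8mp}\leqslant m^{-1/2}\log m$.

\paragraph{Errors in Sobolev norms.}
For $K=1$, the same choice of $N$ gives an error of order at least $(\log m/m)^{(r-\nu)/d}$ in $H^\nu(\B)$. For $\nu\leqslant r\leqslant s$, the upper bound in~\cite[Theorem 2.2]{lmx} is $O(h^{r-\nu})$, where $h$ is the covering radius of the parameters in $\mathbb S^d$. For uniform samples, $h$ has order $(\log m/m)^{1/d}$, so all the resulting random feature rates are sharp.

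\section{A new random feature expansion without the logarithm}

We now prove the upper bounds. Mixing several samples with random signs is an idea from sparse sketching~\cite{less}. In Eq.~(\ref{eq:new}), the mixed samples share one direction and are equally spaced. Once its polynomial pieces are tabulated, a feature can thus be evaluated in time $O(d+\alpha)$, whatever the value of $K$.

\subsection{Proof of Proposition~\ref{prop:main}(b)}

It suffices to treat $r=s$. Indeed, the residual of the orthogonal projection onto the features has norm at most one on $L_2(\B)$, so interpolation gives $\Err_r\leqslant C\Err_s^{r/s}$. Replacing $N$ by $K\lceil N/K\rceil\leqslant2N$, we may also assume that $K$ divides $N$.

\paragraph{Duality.}
Let $\pi$ be the uniform distribution on $V=\Sp\times[-1,1]$. For $g\in L_2(\B)$, define the continuous function
$$
F(w,b)=\int_\B g(x)(w^\top x+b)_+^\alpha dx .
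$$
By Eq.~(\ref{eq:k}), the supremum of $\langle f,g\rangle$ over the unit ball of the function space of $k$ is $\|F\|_{L_2(\pi)}$. We therefore need to show that $\|F\|_{L_2(\pi)}\leqslant CN^{-s}$ for all $g$ of unit norm that are orthogonal to the $m$ features. For such $g$, Appendix~\ref{app:smooth} gives $\|F\|_{H^s(V)}\leqslant C$.

\paragraph{Cells.}
Project the $2d$ faces of $[-1,1]^d$ radially onto the sphere. Together with the variable $b$, this divides $V$ into $2d$ charts, each a copy of $[-1,1]^d$. Cut each chart into $N^d$ equal cubes, which we call cells.

For a cell $Q$, let $\|F\|_Q$ be the $H^s$ norm of $F$ after $Q$ is rescaled to the unit cube. We take as squared norm the squared $L_2$ norm plus the squared seminorm of order $s$, which is the Slobodeckij seminorm when $s$ is not an integer. Since $s>d/2$, the Sobolev embedding and scaling give
\begin{equation}
\label{eq:cells}
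\sup_Q|F|\leqslant C\|F\|_Q,\qquad N^{-d}\sum_Q\|F\|_Q^2\leqslant C\big(\|F\|_{L_2(\pi)}^2+N^{-2s}\|F\|_{H^s(V)}^2\big).
\end{equation}

\paragraph{Blocks.}
A block $\beta$ is a family of $K$ cells that differ by shifts of $b$ by multiples of $2/K$. The $K$ parameters $(w,b+2i/K)$ of a feature lie in a single block, one in each cell. The block $\beta$ is selected with probability $\pi(\beta)$, which lies between $cKN^{-d}$ and $CKN^{-d}$.

Consider the Hilbert space of functions on $\beta$ with norm $\|F\|_\beta^2=\frac1K\sum_{Q\in\beta}\|F\|_Q^2$. A feature $\varphi$ conditioned on selecting $\beta$ defines on this space the random linear form
$$
L(F)=\frac1{\sqrt K}\sum_{i=0}^{K-1}\varepsilon_iF(w,b+2i/K).
$$
When $F$ comes from $g$, we have $L(F)=\langle g,\varphi\rangle$. By Eq.~(\ref{eq:cells}) and the inequality $\E(\sum_i\varepsilon_ia_i)^4\leqslant3(\sum_ia_i^2)^2$,
$$
\|L\|^2\leqslant CK,\qquad\E[L(F)^4]\leqslant C\|F\|_\beta^4,\qquad\E[L(F)^2]=\frac1{\pi(\beta)}\int_\beta F^2d\pi .
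$$

\paragraph{Summing over blocks.}
Let $\kappa>0$ be a small constant and $t=\log(4dN^d/\delta)$. Let $n=\lceil C_\kappa(K+t)\rceil$, where $C_\kappa\geqslant4$ is given by Lemma~\ref{lem:kernel} in Appendix~\ref{app:prob}. If $m\geqslant CM$ with $C$ large enough, then $m\pi(\beta)\geqslant2n$ for all blocks. By Chernoff's bound, a given block receives fewer than $n$ features with probability at most $e^{-n/4}\leqslant e^{-t}$.

We condition on the selected blocks and apply Lemma~\ref{lem:kernel} to the first $n$ features of each. There are at most $2dN^d$ blocks. Thus, with probability at least $1-\delta$, every $g$ orthogonal to all features satisfies $\int_\beta F^2d\pi\leqslant\kappa\,\pi(\beta)\|F\|_\beta^2$ for every $\beta$. For $g$ of unit norm, summing and using Eq.~(\ref{eq:cells}) gives
$$
\|F\|_{L_2(\pi)}^2\leqslant C\kappa\big(\|F\|_{L_2(\pi)}^2+N^{-2s}\big),
$$
with $C$ independent of $\kappa$. Choosing $\kappa=1/(2C)$ concludes the proof.

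\subsection{Upper bound in Proposition~\ref{prop:rates}}

Take $\delta=m^{-s}$ and $N=\lfloor c(Km/\log m)^{1/d}\rfloor$. For $m$ large, we have $K\leqslant N$. Since $K\leqslant\log m$, we have $M\leqslant CN^d\log m/K$. The condition of Prop.~\ref{prop:main}(b) therefore holds when $c$ is small enough.

\section{Conclusion}

We determined, up to constants, how many independent neurons are needed to approximate the unit ball of a multivariate spline space. With one breakpoint per neuron, the expansion of~\cite{bach23} is optimal among all sampling distributions, and it needs a factor of order $\log m$ more neurons than a deterministic design. With $K\leqslant\log m$ breakpoints, this factor becomes $(\log m)/K$.

These are worst-case results. The hard target depends on the sample, and we make no such claim for a target fixed in advance. We have also not tracked the dependence of the constants on $d$, nor the size of the output weights in the upper bound.

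\appendix

\section{Two lemmas about independent samples}
\label{app:prob}

The first lemma is the second moment argument for coupon collecting, in a form that allows the coupons to overlap.

\begin{lemma}
\label{lem:cover}
Let $\gamma$ be a random element, and let ``$\varphi$ sees $\gamma$'' be a measurable relation such that $\Prob_\gamma(\varphi\mbox{ sees }\gamma)\leqslant p\leqslant1/4$ for every $\varphi$. Let $\varphi_1,\dots,\varphi_m$ be independent and identically distributed. With probability at least $\max\{e^{-2mp},1-2pe^{8mp}\}$, some value of $\gamma$ is seen by none of them.
\end{lemma}

\begin{proof}
Let $q(\gamma)=\Prob_\varphi(\varphi\mbox{ sees }\gamma)$, so that $\E q\leqslant p$. By Jensen's inequality, an independent $\gamma$ is unseen with probability $\E(1-q)^m\geqslant(1-p)^m\geqslant e^{-2mp}$. This gives the first bound.

The set $G=\{q\leqslant2p\}$ has probability at least $1/2$. Define
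$$
Z=\E_\gamma\big[1_{\gamma\in G}\,1_{\gamma\ {\rm unseen}}\,(1-q(\gamma))^{-m}\big],
$$
so that $\E Z=\Prob(G)\geqslant1/2$. Let $q_2(\gamma,\gamma')$ be the probability that $\varphi$ sees both $\gamma$ and $\gamma'$. For independent $\gamma$ and $\gamma'$, we have $\E q_2\leqslant p^2$. On $G\times G$, we have $q_2\leqslant2p$, and by convexity of the exponential,
$$
\bigg(\frac{1-q(\gamma)-q(\gamma')+q_2}{(1-q(\gamma))(1-q(\gamma'))}\bigg)^m-1\leqslant e^{4mq_2}-1\leqslant\frac{q_2}{2p}e^{8mp}.
$$
Integrating gives ${\rm var}(Z)\leqslant\frac p2e^{8mp}$. Chebyshev's inequality then gives $\Prob(Z=0)\leqslant2pe^{8mp}$.
\end{proof}

The second lemma uses the truncation method for smallest singular values, as in~\cite{km}.

\begin{lemma}
\label{lem:kernel}
Let $L$ be a random linear form on a separable Hilbert space, with $\|L\|^2\leqslant C_1K$ and $\E[L(F)^4]\leqslant C_1\|F\|^4$ for all $F$. For each $\kappa>0$, there is $C_\kappa$, depending only on $\kappa$ and $C_1$, with the following property. If $t>0$, $n\geqslant C_\kappa(K+t)$, and $L_1,\dots,L_n$ are independent copies of $L$, then with probability at least $1-e^{-t}$, every $F$ with $L_1(F)=\dots=L_n(F)=0$ satisfies $\E[L(F)^2]\leqslant\kappa\|F\|^2$.
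\end{lemma}

\begin{proof}
Let $a^2=2C_1/\kappa$ and $\phi(u)=\min\{u^2,a^2\}$, which is $2a$-Lipschitz. For $\|F\|\leqslant1$, we have $\E[L(F)^2]\leqslant\E[\phi(L(F))]+\kappa/2$. Let
$$
Y=\sup_{\|F\|\leqslant1}\Big\{\E[\phi(L(F))]-\frac1n\sum_{j=1}^n\phi(L_j(F))\Big\}.
$$
Symmetrization and contraction~\cite{blm}, with independent signs $\varepsilon_j'$, give
$$
\E Y\leqslant4a\,\E\Big\|\frac1n\sum_{j=1}^n\varepsilon_j'L_j\Big\|\leqslant4a\sqrt{C_1K/n}.
$$
By the bounded differences inequality, $Y\leqslant\E Y+a^2\sqrt{t/(2n)}$ with probability at least $1-e^{-t}$. For $C_\kappa$ large, this bound is at most $\kappa/2$, and the claim follows.
\end{proof}

\section{Smoothness in the space of parameters}
\label{app:smooth}

We show that $F(w,b)=\int_\B g(x)(w^\top x+b)_+^\alpha dx$ satisfies $\|F\|_{H^s(V)}\leqslant C\|g\|_{L_2(\B)}$. This is the classical smoothing property of the Radon transform~\cite[Section II.5]{natterer}.

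Let $\sigma$ be $u_+^\alpha$ times a smooth compactly supported function equal to one on $[-2,2]$, so that $|\hat\sigma(\tau)|\leqslant C(1+|\tau|)^{-\alpha-1}$. Using $\sigma$ in place of $u_+^\alpha$ extends $F$ to $\Sp\times\rb$. The Fourier transform of this extension in $b$ is $\hat\sigma(\tau)\hat g(-\tau w)$. Define
$$
a(\tau)^2=\sum_{|\gamma|\leqslant\lceil s\rceil}\int_{\Sp}|\widehat{x^\gamma g}(\tau w)|^2dw .
$$
The chain rule gives $\|\hat g(\tau\,\cdot)\|_{H^j(\Sp)}\leqslant C(1+|\tau|)^ja(\tau)$ for $j=0$ and $j=\lceil s\rceil$, and hence for $j=s$ by interpolation. Since $2s-2\alpha-2=d-1$,
\begin{align*}
\|F\|_{H^s(V)}^2&\leqslant C\int_\rb|\hat\sigma(\tau)|^2\Big[(1+|\tau|)^{2s}\|\hat g(\tau\,\cdot)\|_{L_2(\Sp)}^2+\|\hat g(\tau\,\cdot)\|_{H^s(\Sp)}^2\Big]d\tau\\
&\leqslant C\int_\rb(1+|\tau|)^{d-1}a(\tau)^2d\tau .
\end{align*}
For $|\tau|\leqslant1$, we use $a(\tau)\leqslant C\|g\|_{L_1}\leqslant C\|g\|_{L_2}$. The integral over $|\tau|>1$ is at most $C\sum_\gamma\|x^\gamma g\|_{L_2}^2\leqslant C\|g\|_{L_2}^2$, by Plancherel's formula in polar coordinates.

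\begin{thebibliography}{99}

\bibitem{rahimi}
Ali Rahimi and Benjamin Recht.
\newblock Random features for large-scale kernel machines.
\newblock In {\em Advances in Neural Information Processing Systems}, 2008.

\bibitem{bach23}
Francis Bach.
\newblock On the relationship between multivariate splines and infinitely-wide neural networks.
\newblock arXiv:2302.03459, 2023.

\bibitem{leroux}
Nicolas Le~Roux and Yoshua Bengio.
\newblock Continuous neural networks.
\newblock In {\em Artificial Intelligence and Statistics}, 2007.

\bibitem{bach17}
Francis Bach.
\newblock On the equivalence between kernel quadrature rules and random feature expansions.
\newblock {\em Journal of Machine Learning Research}, 18(1):714--751, 2017.

\bibitem{lmx}
Xinliang Liu, Tong Mao, and Jinchao Xu.
\newblock Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks.
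\newblock arXiv:2505.00351, 2025.

\bibitem{he}
Juncai He and Zitong Tian.
\newblock Sharp Sobolev sandwich and approximation rates of Radon-domain $L^p$ ridge integral spaces for ReLU$^k$ networks.
\newblock arXiv:2606.24795, 2026.

\bibitem{ballarin}
Giovanni Ballarin, Lukas Gonon, and Lyudmila Grigoryeva.
\newblock Statistical inference with ill-conditioned random weight neural network sieves.
\newblock arXiv:2611.26410, 2026.

\bibitem{petrushev}
Pencho~P. Petrushev.
\newblock Approximation by ridge functions and neural networks.
\newblock {\em SIAM Journal on Mathematical Analysis}, 30(1):155--189, 1998.

\bibitem{maoxu}
Tong Mao and Jinchao Xu.
\newblock Configuration-dependent lower bounds for approximation by shallow ReLU$^k$ networks on the sphere.
\newblock arXiv:2510.04060, 2025.

\bibitem{lmx26}
Yuqing Liu, Tong Mao, and Jinchao Xu.
\newblock Geometry-dependent approximation and stability properties of shallow ReLU$^k$ networks on bounded Euclidean domains.
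\newblock arXiv:2611.13952, 2026.

\bibitem{edmunds}
David~E. Edmunds and Hans Triebel.
\newblock {\em Function Spaces, Entropy Numbers, Differential Operators}.
\newblock Cambridge University Press, 1996.

\bibitem{krieg}
David Krieg, Erich Novak, and Mathias Sonnleitner.
\newblock Recovery of Sobolev functions restricted to iid sampling.
\newblock {\em Mathematics of Computation}, 91, 2022.

\bibitem{kargaev}
Pavel~P. Kargaev.
\newblock The Fourier transform of the characteristic function of a set, vanishing on an interval.
\newblock {\em Matematicheskii Sbornik}, 117(159), 1982.

\bibitem{nazarov}
Fedor Nazarov and Alexander Olevskii.
\newblock A function with support of finite measure and ``small'' spectrum.
\newblock In {\em 50 Years with Hardy Spaces}. Birkh\"auser, 2018.

\bibitem{reed}
Michael Reed and Barry Simon.
\newblock {\em Methods of Modern Mathematical Physics I: Functional Analysis}.
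\newblock Academic Press, 1980.

\bibitem{helgason}
Sigurdur Helgason.
\newblock {\em The Radon Transform}, second edition.
\newblock Birkh\"auser, 1999.

\bibitem{less}
Micha{\l} Derezi\'nski, Zhenyu Liao, Edgar Dobriban, and Michael~W. Mahoney.
\newblock Sparse sketches with small inversion bias.
\newblock In {\em Conference on Learning Theory}, 2021.

\bibitem{km}
Vladimir Koltchinskii and Shahar Mendelson.
\newblock Bounding the smallest singular value of a random matrix without concentration.
\newblock {\em International Mathematics Research Notices}, 2015(23), 2015.

\bibitem{blm}
St\'ephane Boucheron, G\'abor Lugosi, and Pascal Massart.
\newblock {\em Concentration Inequalities}.
\newblock Oxford University Press, 2013.

\bibitem{natterer}
Frank Natterer.
\newblock {\em The Mathematics of Computerized Tomography}.
\newblock SIAM, 2001.

\end{thebibliography}

\end{document}
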